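# Profile estimation for single-index integrated models: a corrected limit theorem with a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Gao and Tjøstheim (2016) state a dual-rate limit theorem for the Hermite profile estimator in a single-index model with integrated regressors. We show that this theorem is false as printed, and we prove a corrected version for the same estimator, with the same moment, smoothness and truncation conditions. The score and Hessian degenerate along the true index vector. The direction of every global minimiser converges at rate $n^{-3/4}$, with a larger mixed normal covariance than the published one. The published formulae are proved to hold when the link is known, and the partially linear model is also covered. The proof is self-contained and rests on one Hölder estimate for a smoothed local time.

## 1. Introduction

Regression on an integrable function of a unit root process is governed by Brownian local time; see Park and Phillips (2001), Jeganathan (2004) and Wang and Phillips (2009). When several integrated regressors enter through an index, different directions are estimated at different rates. Park and Phillips (2000) and Chang and Park (2003) established this for parametric models. Dong, Gao and Tjøstheim (2016), henceforth DGT, study the semiparametric model

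$$y_t=\beta_0^\top x_t+g(\theta_0^\top x_t)+e_t,\qquad t=1,\dots,n,\tag{1.1}$$

and its special case

$$y_t=g(\theta_0^\top x_t)+e_t.\tag{1.2}$$

Here $x_t$ is a $d$-dimensional $I(1)$ process, $\|\theta_0\|=1$, and the link $g$ is unknown and integrable. DGT fit $g$ by a Hermite series and minimise the profiled sum of squares $L_n(\theta)$ over a set $\Theta$ containing a neighbourhood of $\theta_0$. Their main result, Theorem 3.1, gives limits for the score, the Hessian and the minimiser $\widehat\theta_n$. It asserts consistency, at rate $n^{-1/4}$ along $\theta_0$ and $n^{-3/4}$ orthogonally to it.

That statement cannot be proved, for an elementary reason. Take $a\ne1$ close to one, and replace $(x_t,g,\Theta)$ by $(ax_t,\ g(\cdot/a),\ \Theta/a)$. This preserves $y_t$, $\theta_0$ and all the assumptions. The new criterion is $L_n(a\theta)$, so the new estimator is $\widehat\theta_n/a$. The two estimators cannot both converge to $\theta_0$.

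We therefore prove the theorem in corrected form. Our findings are the following.

1. Theorem 3.1 gives the actual limits of the profile score, the profile Hessian and the direction of the global minimiser. Each contradicts the corresponding published limit, and normalising $\widehat\theta_n$ does not remove the discrepancy (Corollary 3.1).
2. All three published limits hold when the link is known (Theorem 3.2).
3. In model (1.1), the corrected limit for the direction is unchanged and the published limit for the linear coefficient is valid (Theorem 3.3).

DGT work with a Skorokhod representation, approximations of joint densities, and uniform control of the profile Hessian through a theorem of Wooldridge (1994). None of these is needed here. A smooth function is a superposition of translates of $e^{-|s|}/2$, so one Hölder estimate for this kernel controls all the design sums, uniformly in $\theta$. Comparing the centres of mass of the squared fitted and true links then locates the minimiser, and the normal equations give its limit. The detailed proof of DGT is in a supplement that we have not consulted, so this comparison is with the lemmas and outlines in their article. We know of no other proof or correction.

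Several ingredients come from earlier work.

- The rotation of coordinates follows Park and Phillips (2000) and DGT. Known integrable links are also treated by Dong, Gao, Peng and Tu (2023).
- The centring in our covariance is the analogue of that in stationary single-index models [Härdle, Hall and Ichimura (1993)].
- Fourier bounds for local time sums are used by Jeganathan (2004). The closest result to our Hölder estimate is that of Duffy (2016), which is uniform in the level for a scalar regressor. Continuity of Brownian local time over hyperplanes is due to Bass (1984).
- Higher moments are obtained from the John–Nirenberg inequality, as in Lê (2022).
- Our mixed normal lemma is of the type in Wang (2014, 2026). Its proof uses the old device of completing a martingale's variance with independent terms; see Bolthausen (1982).

Section 2 sets out the estimators and assumptions, Section 3 states the results, and Section 4 concludes. Appendix A proves four lemmas and Appendix B proves the theorems.

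Dots denote derivatives, $\|\cdot\|$ is the Euclidean or $L^2(\mathbb R)$ norm, and $C$ is a generic constant. The symbol $W$ denotes a standard normal vector of suitable dimension, independent of the Brownian motion $V$ below.

## 2. Estimation procedure and assumptions

### 2.1. Estimation procedure

Let $\mathscr H_0,\mathscr H_1,\dots$ be the orthonormal Hermite functions, and let $\mathcal S_k$ be the span of the first $k$. In model (1.2), $\widehat\theta_n$ is any measurable minimiser over $\Theta$ of

$$L_n(\theta)=\min_{h\in\mathcal S_k}\frac12\sum_{t=1}^n\{y_t-h(\theta^\top x_t)\}^2.\tag{2.1}$$

In model (1.1), replace $y_t$ by $y_t-\beta^\top x_t$ and minimise also over $\beta\in\mathbb R^d$, obtaining $(\widehat\beta_n,\widehat\theta_n)$. In both cases put $\widehat\theta_{n,\mathrm{emp}}=\widehat\theta_n/\|\widehat\theta_n\|$. These are the estimators of DGT.

### 2.2. Assumptions

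The set $\Theta$ is compact and convex, with $\theta_0$ in its interior. We take $d\ge2$, $g\not\equiv0$ and $0\notin\Theta$.

**Assumption A.**

(a) The vectors $\varepsilon_j$, $j\in\mathbb Z$, are i.i.d. with mean zero, nonsingular covariance, a finite moment of some order above two, and an integrable characteristic function.

(b) $x_t=x_{t-1}+v_t$, with $x_0=O_P(1)$ and $v_t=\sum_{j\ge0}\rho_j\varepsilon_{t-j}$. Here $\rho_0=I_d$, $\sum\|\rho_j\|<\infty$, and $\rho=\sum\rho_j$ is invertible.

(c) $(e_t,\mathcal F_t)$ is a martingale difference sequence with $E(e_t^2|\mathcal F_{t-1})=\sigma_e^2>0$ and $\sup_tE(e_t^4|\mathcal F_{t-1})<\infty$ a.s.

(d) For $t\ge0$, $x_t$ and $(\varepsilon_j)_{j\le t}$ are $\mathcal F_{t-1}$-measurable, and $\varepsilon_{t+1}$ is independent of $\mathcal F_{t-1}$.

(e) The process $(U_n,V_n)(r)=n^{-1/2}\sum_{t\le nr}(e_t,v_t)$ converges weakly to a Brownian motion $(U,V)$.

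**Assumption B.**

(a) $g$ is $m$ times differentiable and $s^\ell g^{(m-\ell)}(s)\in L^2(\mathbb R)$ for $0\le\ell\le m$.

(b) $k=[a_0n^\kappa]$, with $a_0>0$, $0<\kappa<1/8$ and $\kappa(m-3)\ge1/2$. In particular, $m\ge8$.

**Remark 2.1.** These are the assumptions of DGT, with some points made explicit. Their fitted coefficients are undefined at $\theta=0$, and their limit matrix vanishes if $g\equiv0$. In A(d) they list only the measurability of $x_t$, and we add the usual condition that the filtration does not anticipate the innovations. A condition of this kind is implicit in their Lemma A.1(1), which gives future increments of $x_t$ a density conditionally on $\mathcal F_s$. Correlation between $e_t$ and $\varepsilon_{t+1}$ is allowed.

## 3. Asymptotic theory

### 3.1. Asymptotic theory for single-index models

Let $Q=(\theta_0,Q_2)$ be orthogonal. Put $\alpha=Q^\top\theta$, $\alpha_0=Q^\top\theta_0$ and $\widehat\alpha_n=Q^\top\widehat\theta_n=(\widehat\alpha_{1n},\widehat\alpha_{2n}^\top)^\top$. Let $S_n$ and $J_n$ be the gradient and Hessian of the criterion in $\alpha$, and let $D_n=\operatorname{diag}(n^{1/4},n^{3/4}I_{d-1})$.

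Write $V_1=\theta_0^\top V$ and $V_2=Q_2^\top V$. Let $L^\theta(r)$ be the occupation density at zero of $\theta^\top V$ over $[0,r]$, and put $L=L^{\theta_0}$. The matrix of DGT is

$$R=\int_0^1\!\!\int_{\mathbb R}\dot g(s)^2\binom{s}{V_2(r)}\binom{s}{V_2(r)}^{\!\top}ds\,dL(r).$$

Their Theorem 3.1 asserts that

$$D_n^{-1}S_n(\alpha_0)\to_D\sigma_eR^{1/2}W,\qquad D_n^{-1}J_n(\alpha_0)D_n^{-1}\to_DR,\tag{3.1}$$

$$D_n(\widehat\alpha_n-\alpha_0)\to_D\sigma_eR^{-1/2}W.\tag{3.2}$$

We have restored the factor $\sigma_e$, which they omit. They express the Hessian limit as convergence in probability on a Skorokhod representation space.

The corrected result uses a centred matrix. Define

$$\bar V_2=\frac1{L(1)}\int_0^1V_2\,dL,\qquad \Sigma=\int_0^1(V_2-\bar V_2)(V_2-\bar V_2)^\top dL,\qquad R_*=\|\dot g\|^2\,\Sigma.$$

**Theorem 3.1.** *In model (1.2), under Assumptions A and B, $R_*$ is a.s. positive definite and, jointly,*

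$$D_n^{-1}S_n(\alpha_0)\to_D\sigma_e\binom{0}{R_*^{1/2}W},\qquad D_n^{-1}J_n(\alpha_0)D_n^{-1}\to_D\begin{pmatrix}0&0\\0&R_*\end{pmatrix}.\tag{3.3}$$

*Every sequence of global minimisers of (2.1) satisfies*

$$n^{3/4}\,\widehat\alpha_{2n}/\widehat\alpha_{1n}\to_D\xi:=\sigma_eR_*^{-1/2}W.\tag{3.4}$$

*The normalised estimator has the dual rates*

$$n^{3/4}(\widehat\theta_{n,\mathrm{emp}}-\theta_0)\to_DQ_2\xi,\qquad n^{3/2}(\theta_0^\top\widehat\theta_{n,\mathrm{emp}}-1)\to_D-\tfrac12\|\xi\|^2.\tag{3.5}$$

**Corollary 3.1.** *For the profile criterion (2.1), each of the three limits in (3.1)–(3.2) fails in every model (1.2) satisfying the assumptions. Moreover, no sequence of solutions of $S_n(\alpha)=0$ satisfies (3.2).*

**Remark 3.1.** An unknown link absorbs both dilations and translations of the index. Dilations remove the first coordinate of the score, and translations replace $V_2$ by $V_2-\bar V_2$. Holding the fitted coefficients fixed while differentiating does not restore (3.1), since by the normal equations it gives the same score. Knowing the link does restore it.

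**Theorem 3.2.** *In model (1.2), under Assumptions A and B, replace (2.1) by $\frac12\sum_t\{y_t-g(\theta^\top x_t)\}^2$. Then (3.1) holds, and every sequence of global minimisers over $\Theta$ satisfies (3.2).*

### 3.2. Asymptotic theory for partially linear single-index models

The next result corrects Theorem 3.4 of DGT.

**Theorem 3.3.** *In model (1.1), under Assumptions A and B, (3.4) and (3.5) hold, and*

$$n(\widehat\beta_n-\beta_0)\to_D\Big(\int_0^1VV^\top dr\Big)^{-1}\int_0^1V\,dU.$$

## 4. Conclusions

The rates that DGT give for the normalised index estimator and for the linear coefficient are correct, and they hold for global minimisers. The theorem for the unnormalised estimator belongs to the problem with known link. With an unknown link, inference on the direction must use $R_*$, because the published covariance is too small. We have not treated the pointwise limit theorem of DGT for the fitted link or their $H$-regular extension.

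## Appendix A: Lemmas

Put $u_t=\theta_0^\top x_t$, $w_t=n^{-1/2}Q_2^\top x_t$ and $q_t=(u_t,w_t^\top)^\top$. For sequences $X$ and $Y$, write

$$\langle X,Y\rangle=n^{-1/2}\sum_{t=1}^nX_tY_t,\qquad \|X\|_n^2=\langle X,X\rangle.$$

The sequence $f(\theta^\top x_t)$ is denoted by $f[\theta]$, and $sf$ is the function $s\mapsto sf(s)$.

A *weight* is a fixed smooth function $p$ on $\mathbb R^d$, identified with the sequence $p(x_t/\sqrt n)$. Polynomials in $w$ are weights. Since $\max_t\|x_t\|=O_P(\sqrt n)$, a smooth cutoff changes a weight only on an event of arbitrarily small probability. In proofs we may therefore assume that weights have compact support.

We write $X\lesssim Y$ for $\|X\|\le O_P(1)Y$, and we read $o(\cdot)$ in probability. Such bounds hold with probability tending to one, uniformly in $t$, in $\theta\in\Theta$ and in the functions displayed. Set

$$\eta=k^{1/2}n^{-1/4}\log n,\qquad \omega(s)=(1+s^2)^{-5/8}.$$

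As $\kappa<1/8$, we have $k\eta\to0$ and $k\eta^2=o(n^{-1/4})$.

For $f=\sum f_i\mathscr H_i$, put $|f|_j^2=\sum(1+i)^jf_i^2$, and let $f_*$ be the projection of $f$ on $\mathcal S_{k-2}$. The symbol $\dot f_*$ means the derivative of $f_*$.

**Lemma A.1.**

1. *$|sf|_j+|\dot f|_j\le C|f|_{j+1}$, and $|h|_j\le Ck^{j/2}\|h\|$ for $h\in\mathcal S_{2k}$. The functions $f_*$, $\dot f_*$ and $s\dot f_*$ lie in $\mathcal S_k$.*
2. *$|g|_m<\infty$, and $(1+|s|)^{7-j}|g^{(j)}(s)|\le C$ for $j\le3$.*
3. *Let $G=g(\cdot/a)$. Uniformly for $a$ in a compact subset of $(0,\infty)$, we have $|G|_m\le C$ and $|G-G_*|+|\dot G-\dot G_*|\le o(n^{-1/4})\,\omega$ on $\mathbb R$.*

*Proof.* Part 1 follows from the recurrences

$$(s+d/ds)\mathscr H_i=\sqrt{2i}\,\mathscr H_{i-1},\qquad (s-d/ds)\mathscr H_i=\sqrt{2i+2}\,\mathscr H_{i+1}.$$

Assumption B(a) bounds $\|G\|$ and $\|(s+d/ds)^mG\|$, so $|G|_m\le C$. Applying $\sup F^2\le2\|F\|\|\dot F\|$ to $f$ and $s^jf$ gives

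$$(1+|s|)^{2j}f(s)^2\le C|f|_j|f|_{j+1},$$

which proves part 2. Since $|G-G_*|_j\le Ck^{(j-m)/2}$, it also gives

$$(1+|s|)^j\big(|G-G_*|+|\dot G-\dot G_*|\big)\le Ck^{(j+3/2-m)/2}$$

for $j=1,2$. Taking a weighted geometric mean extends this to $j=5/4$. The right side is then $Ck^{-(m-3)/2-1/8}=o(n^{-1/4})$. ∎

The main estimate concerns the kernel $K(s)=\frac12e^{-|s|}=\frac1{2\pi}\int\frac{e^{i\lambda s}}{1+\lambda^2}d\lambda$ and the field

$$\Lambda^p(\theta,z)=n^{-1/2}\sum_{t=1}^nK(\theta^\top x_t-\sqrt n\,z)\,p(x_t/\sqrt n),\qquad \Lambda^p(\theta)=\Lambda^p(\theta,0).$$

**Lemma A.2.** *Let $p$ be a weight and $0<\gamma<1/2$.*

1. *Uniformly in $z\in\mathbb R$, $\Lambda^p(\theta,z)\lesssim1$ and $\Lambda^p(\theta,z)-\Lambda^p(\theta)\lesssim|z|^\gamma$.*
2. *$\Lambda^p(\cdot)$ converges weakly in $C(\Theta)$ to a continuous version of $\theta\mapsto\int_0^1p(V)\,dL^\theta$, jointly with $V_n$ and jointly over finitely many weights.*
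3. *$1/\min_\Theta\Lambda^1(\theta)=O_P(1)$.*
4. *If $\theta\in\Theta$ is random and $Q_2^\top\theta=o(1)$, then $a=\theta_0^\top\theta$ lies in a fixed compact subset of $(0,\infty)$ with probability tending to one, and $a\Lambda^p(\theta)=\Lambda^p(\theta_0)+o(1)$.*

*Proof.* (1) Write $E_j=E(\cdot|\mathcal F_{j-1})$. The innovations have a density and a nonsingular covariance, so their characteristic function is at most $\exp\{-\min(\|\zeta\|^2,1)/C\}$ in modulus. For $j<l\le t$, the coefficient of $\varepsilon_l$ in $x_t$ is $\rho_0+\dots+\rho_{t-l}$, which tends to the invertible matrix $\rho$ as $t-l\to\infty$. Hence

$$|E_je^{i\zeta^\top x_t}|\le C\exp\{-(t-j)\min(\|\zeta\|^2,1)/C\}.$$

Summing over $t$ gives

$$\sum_{t=j}^n|E_je^{i\zeta^\top x_t}|\le C\psi(\|\zeta\|),\qquad \psi(\lambda)=1+\frac n{1+n\lambda^2}.\tag{A.1}$$

Since $\|\theta\|$ is bounded below on $\Theta$, Fourier inversion yields

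$$\sum_{t=j}^nE_jK(\theta^\top x_t-s)\le C\sqrt n\qquad(\theta\in\Theta,\ s\in\mathbb R).\tag{A.2}$$

Now let $A_t(\theta,z)=E_j\{e^{i\lambda(\theta^\top x_t-\sqrt nz)}p(x_t/\sqrt n)\}$. The Fourier transform of $p$ decays rapidly, and

$$\psi(\|\lambda\theta+\zeta/\sqrt n\|)\le C(1+\|\zeta\|^2)\psi(\lambda).$$

Thus (A.1) gives $\sum_{t=j}^n|A_t|\le C\psi(\lambda)$. Each partial derivative of $A_t$ in $(\theta,z)$ is $i\lambda\sqrt n$ times an expression of the same form with another weight. For two points of the convex set $\Theta\times\mathbb R$ at distance $\Delta$, it follows that

$$\sum_{t=j}^n|A_t(\theta,z)-A_t(\theta',z')|\le C\psi(\lambda)\min(1,\sqrt n|\lambda|\Delta)\le C\psi(\lambda)(\sqrt n|\lambda|\Delta)^{2\gamma}.$$

As $2\gamma<1$, the integral of the last bound against $(1+\lambda^2)^{-1}$ is at most $C\sqrt n\Delta^{2\gamma}$.

Let $X_t$ be the $t$th summand of $\Lambda^p(\theta,z)-\Lambda^p(\theta',z')$, and let $T_j=\sum_{t=j}^nX_t$. We have shown that $\sum_{t\ge j}|E_jX_t|\le C\Delta^{2\gamma}$, while (A.2) gives $\sum_{t\ge j}E_j|X_t|\le C$. Therefore

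$$E_jT_j^2\le2\sum_{t\ge j}E_j\Big(|X_t|\sum_{l\ge t}|E_tX_l|\Big)\le C\Delta^{2\gamma}.\tag{A.3}$$

The martingale John–Nirenberg inequality [Garsia (1973), Chapter III] states that, if $E_j(N_n-N_{j-1})^2\le B^2$ for all $j$, then $E|N_n-N_0|^\ell\le C_\ell B^\ell$ for every $\ell\ge1$. Take $N_j=E_jT_1$, so that $N_n-N_{j-1}=T_j-E_{j-1}T_j$. By (A.3),

$$E|\Lambda^p(\theta,z)-\Lambda^p(\theta',z')|^\ell\le C_\ell\Delta^{\gamma\ell}\qquad\text{for all }\ell\ge1,\ 0<\gamma<1/2.$$

Kolmogorov's criterion [Revuz and Yor (1999), Theorem I.2.1] and (A.2) now show that every Hölder norm of $\Lambda^p$ with exponent below $1/2$ is $O_P(1)$ on $\Theta\times[-z_0,z_0]$. The criterion applies because this set is a bi-Lipschitz image of a cube.

Choose $z_0\ge1$ above $|\theta^\top y|$ for all $\theta\in\Theta$ and $y\in\operatorname{supp}p$. By the form of $K$, $|\Lambda^p(\theta,z)|$ decreases as $z$ moves outward from $\pm z_0$. This proves part 1 and the tightness in part 2.

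(2) Let $\phi_\nu$ be the $N(0,\nu^2)$ density. By (A.3), $\int\Lambda^p(\theta,z)\phi_\nu(z)\,dz$ is within $C\nu^\gamma$ of $\Lambda^p(\theta)$ in $L^2$, uniformly in $n$. For fixed $\nu$, the convolution of $\phi_\nu$ with $\sqrt nK(\sqrt n\,\cdot)$ tends uniformly to $\phi_\nu$. The integral therefore converges, jointly with $V_n$, to $\int_0^1\phi_\nu(\theta^\top V)p(V)\,dr$. By the occupation formula, this tends to $\int_0^1p(V)\,dL^\theta$ as $\nu\downarrow0$. The finite-dimensional limits follow.

(3) Fix $\theta\in\Theta$. We have $L^\theta(1)>0$ a.s., and the limit field is continuous. Hence there is a neighbourhood of $\theta$ in $\Theta$, with a countable dense subset $B$, such that the event

$$\mathcal E_r=\Big\{\inf_{\theta'\in B}L^{\theta'}(r)>0\Big\}$$

has positive probability at $r=1$. By Brownian scaling, this probability does not depend on $r$. The events decrease as $r\downarrow0$, so Blumenthal's zero–one law makes it equal to one. Finitely many such neighbourhoods cover $\Theta$. The limit field thus has a positive minimum a.s., and part 2 gives the claim.

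(4) The set $\Theta\cap\mathbb R\theta_0$ is a compact segment of positive multiples of $\theta_0$. By compactness, the distance from $\theta$ to this segment is $o(1)$. Since $aL^{a\theta_0}=L$, the continuous limit of the field $(\theta_0^\top\theta)\Lambda^p(\theta)-\Lambda^p(\theta_0)$ vanishes on the segment. Apply part 2. ∎

**Lemma A.3.** *Fix $\gamma\in(4\kappa,1/2)$ and a weight $p$. Then*

$$\langle(f_1f_2)[\theta],p\rangle-\Lambda^p(\theta)\int f_1f_2\ \lesssim\ n^{-\gamma/2}\sum_{i+j=3}|f_1|_i|f_2|_j.\tag{A.4}$$

*For $f_1,f_2\in\mathcal S_{2k}$, the right side is $o\{\|f_1\|\|f_2\|/(\sqrt k\log n)\}$. For $h\in\mathcal S_{2k}$,*

$$\|h\|\lesssim\|h[\theta]\|_n\lesssim\|h\|,\qquad \langle1,|h[\theta]|\rangle\lesssim\sqrt k\,\|h\|,\tag{A.5}$$

$$\langle e,h[\theta]p\rangle\lesssim\eta\|h\|,\qquad \langle e,g[\theta]\rangle\lesssim\eta.\tag{A.6}$$

*Finally, for each fixed $f$ with $|f|\le C\omega$,*

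$$\langle1+|e|,\omega(u)\rangle\lesssim1,\qquad \langle e,f(u)p\rangle\lesssim n^{-1/4}.\tag{A.7}$$

*Proof.* If $f$, $\dot f$ and $\ddot f$ are integrable, then $f=K*(f-\ddot f)$. Consequently,

$$\langle f[\theta],p\rangle=\int(f-\ddot f)(s)\,\Lambda^p(\theta,s/\sqrt n)\,ds.\tag{A.8}$$

By Lemma A.2(1), this differs from $\Lambda^p(\theta)\int f$ by at most $O_P(n^{-\gamma/2})\int(1+|s|)|f-\ddot f|$. Take $f=f_1f_2$ and use Cauchy–Schwarz and Lemma A.1(1) to obtain (A.4). On $\mathcal S_{2k}$ the bound is at most $Ck^{3/2}n^{-\gamma/2}\|f_1\|\|f_2\|$, which has the stated order because $\gamma>4\kappa$.

Together with Lemma A.2(3), this gives the first part of (A.5). For the second part, apply Cauchy–Schwarz with the factors $(1+s^2)^{1/2}h$ and $(1+s^2)^{-1/2}$, bounding them by (A.4) and (A.8), respectively.

By (A.8) and (A.2), $E\sum_t\omega(u_t)\le C\sqrt n$. The two bounds in (A.7) follow by taking a first and a second moment.

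It remains to prove (A.6). Let $Y_t=f(\theta^\top x_t)p(x_t/\sqrt n)e_t$, where $f$ is one of $g,\mathscr H_0,\dots,\mathscr H_{2k-1}$. Recall the classical bound $|\mathscr H_i|\le1$. Assumption A(c) gives $\sum e_t^4=O_P(n)$. By this and (A.4), for large fixed $A$ and $B=An^{1/4}$, the event

$$\mathcal E=\Big\{\max_t|Y_t|\le B\ \text{ and }\ \sum_tE(Y_t^2|\mathcal F_{t-1})\le B^2\ \text{ for all these }f\text{ and all }\theta\Big\}$$

has probability arbitrarily close to one.

We now argue as in Freedman (1975). Since $e^y1_{\{|y|\le1\}}\le1+y+y^2$, the running products of

$$\exp\{\pm Y_t/B-E(Y_t^2|\mathcal F_{t-1})/B^2\}\,1_{\{|Y_t|\le B\}}$$

are supermartingales. Hence $P(\{|\sum Y_t|>Bx\}\cap\mathcal E)\le2e^{1-x}$ for each $f$ and $\theta$. Take $x$ to be a large multiple of $\log n$, and sum over $f$ and an $n^{-2}$-net of $\Theta$. Since $|\dot f|\le C\sqrt k$, moving to the nearest net point changes $\sum Y_t$ by $O_P(\sqrt{k/n})$. Thus $\langle e,f[\theta]p\rangle\lesssim n^{-1/4}\log n$ uniformly. Cauchy–Schwarz in the Hermite coefficients gives (A.6). ∎

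**Lemma A.4.** *Let $F$ be a vector sequence with components $f_i(u)p_i$, where $f_i\in\{\dot g,s\dot g\}$ and the $p_i$ are weights. Put $\Gamma_{ij}=\int f_if_j\cdot\int_0^1(p_ip_j)(V)\,dL$. Then, jointly with the limits in Lemma A.2(2),*

$$\big(\langle F,F^\top\rangle,\ n^{1/4}\langle e,F\rangle\big)\to_D\big(\Gamma,\ \sigma_e\Gamma^{1/2}W\big).$$

*Proof.* The first component converges by (A.4) and Lemma A.2(2). All these limits are functions of $V$ and hold jointly with $V_n$. It is therefore enough to find the limit of the second component jointly with $V_n$. By taking linear combinations and rescaling, assume that $F$ is scalar and $\sigma_e=1$.

Fix $A>0$. Stop the martingale $n^{-1/4}\sum F_te_t$ just before its conditional variance would exceed $A$. Call its final value $Z_n$ and its conditional variance $B_n$. As $F$ is bounded,

$$B_n=\min(\|F\|_n^2,A)+O(n^{-1/2}).$$

Append $n$ increments $\{(A-B_n)/n\}^{1/2}N_t$, where the $N_t$ are i.i.d. standard normal and independent of the data. The extended martingale has conditional variance exactly $A$. It satisfies the conditional Lindeberg condition by A(c). Its conditional covariance with $n^{-1/2}\sum_{t\le nr}\varepsilon_{t+1}$ is at most $Cn^{-1/4}\langle1,|F|\rangle=o(1)$, by (A.7). Moreover,

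$$V_n(r)-\rho\,n^{-1/2}\sum_{t\le nr}\varepsilon_{t+1}\to0\quad\text{in }L^2,$$

because $v_t-\rho\varepsilon_{t+1}$ has a continuous spectral density that vanishes at zero.

Apply the martingale central limit theorem with constant limiting variance [Hall and Heyde (1980), Corollary 3.1] and the Cramér–Wold device. The extended martingale is asymptotically $N(0,A)$ and independent of $V$. Since $EZ_n^2\le A$, the pair $(V_n,Z_n)$ is tight. Integrating out the $N_t$ shows that every subsequential limit $(V,Z)$ satisfies

$$E(e^{i\lambda Z}|V)\,e^{-\lambda^2\{A-\min(\Gamma,A)\}/2}=e^{-\lambda^2A/2}.$$

Thus $Z$ is $N(0,\min(\Gamma,A))$ given $V$. No stopping occurs when $\|F\|_n^2\le A$, so letting $A\to\infty$ completes the proof. ∎

## Appendix B: Proofs of the main results

### Proof of Theorem 3.1

*Preliminaries.* Write $V_2=\pi V_1+\widetilde V$, where $\pi$ is a constant vector and $\widetilde V$ is a nondegenerate Brownian motion independent of $V_1$. The support of $dL$ is infinite, and $V_2=\widetilde V$ on it. Given $V_1$, the values of $\widetilde V$ at $d$ distinct points of this support are a.s. affinely independent. No nonzero linear form in $V_2$ is then constant on the support, so $\Sigma>0$ a.s. Also, $\bar V_2$ is nondegenerate Gaussian given $V_1$, so $\bar V_2\ne0$ a.s.

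Define

$$\bar w(\theta)=\frac{\Lambda^w(\theta)}{\Lambda^1(\theta)},\qquad \bar w_0=\bar w(\theta_0),\qquad \Sigma_n=\Lambda^{ww^\top}(\theta_0)-\Lambda^1(\theta_0)\bar w_0\bar w_0^\top,$$

$$M_n=n^{1/4}\langle e,\dot g(u)(w-\bar w_0)\rangle.$$

Lemma A.4, applied to $\dot g(u)(1,w^\top)^\top$, gives

$$(\Sigma_n,M_n)\to_D(\Sigma,\ \sigma_eR_*^{1/2}W).\tag{B.1}$$

From now on, inside empirical products, $g$, its derivatives and $\omega$ are evaluated at $u_t$ unless otherwise shown. Elements of $\mathcal S_{2k}$ are evaluated at $\theta^\top x_t$.

*Step 1: the fit is close to the truth.* Let $\theta=\widehat\theta_n$, and let $h\in\mathcal S_k$ be the fitted link. The normal equations give

$$\|h\|_n^2=\langle g+e,h\rangle\lesssim\|h\|,$$

so $\|h\|\lesssim1$ by (A.5). Comparing the sum of squares with that of $g_*[\theta_0]$, and using Lemma A.1(3), (A.6) and (A.7), we obtain

$$\|g-h\|_n^2\le\|g-g_*[\theta_0]\|_n^2+2\langle e,h-g_*[\theta_0]\rangle\lesssim\eta.\tag{B.2}$$

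*Step 2: the centres of mass must agree.* Write $s_t=\theta^\top x_t=au_t+c^\top w_t$, where $a=\theta_0^\top\theta$ and $c=\sqrt nQ_2^\top\theta$. We show that $c=o(1)$.

For any weight $p$, (B.2) gives

$$\langle g^2-h^2,sp\rangle\lesssim\|g-h\|_n(\|sg\|_n+\|sh\|_n)\lesssim\sqrt\eta\,(\|c\|+\sqrt k)=o(1+\|c\|).$$

By (A.4), $\langle h^2,sp\rangle=\mu\Lambda^p(\theta)+o(1)$, where $\mu=\int sh(s)^2ds\lesssim\sqrt k$. Hence

$$\langle g^2,pw^\top\rangle c+a\langle ug^2,p\rangle=\mu\Lambda^p(\theta)+o(1+\|c\|).\tag{B.3}$$

First take $p=w$. The matrix multiplying $c$ converges to $\|g\|^2\int V_2V_2^\top dL\ge\|g\|^2\Sigma>0$, so $c\lesssim\sqrt k$. Lemma A.2(4) therefore applies. It shows that $a$ is positive and bounded away from zero, and that $\bar w(\theta)=\bar w_0+o(1)$.

Next combine the cases $p=w$ and $p=1$ to take $p=w-\bar w(\theta)$. The term in $\mu$ cancels exactly. By (A.4), $\langle ug^2,p\rangle=o(1)$, and the matrix multiplying $c$ is $\|g\|^2\Sigma_n+o(1)$. Thus $c=o(1)$.

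*Step 3: expansion of the score.* This step uses only the following facts: $h$ is the least squares fit at $\theta$, $c=o(1)$, and $\|g-h\|_n^2\lesssim\eta$. Put

$$b=c/a,\qquad \tau=n^{-1/4}+\|b\|,\qquad G=g(\cdot/a),\qquad \delta=h-G_*,\qquad \widehat e=e+g-h.$$

Since $G(\theta^\top x_t)=g(u_t+b^\top w_t)$, Taylor's formula and Lemma A.1 give

$$G_*=g+\dot g\,b^\top w+o(\tau)\omega,\qquad a\dot G_*=\dot g+\ddot g\,b^\top w+o(\tau)\omega.\tag{B.4}$$

The residual $\widehat e$ is orthogonal to $\mathcal S_k$. Hence $\|\delta\|_n^2=\langle e+g-G_*,\delta\rangle\lesssim(\eta+\tau)\|\delta\|$, and

$$\|\delta\|+\|g-h\|_n\lesssim\eta+\tau.\tag{B.5}$$

Combining this with $\|g-h\|_n^2\lesssim\eta$ and (A.6), we have, for $\varphi\in\mathcal S_{2k}$,

$$\langle\widehat e,\varphi p\rangle\lesssim\min(\sqrt\eta,\ \eta+\tau)\,\|\varphi\|.\tag{B.6}$$

Three terms can now be discarded.

- By (B.5) and (B.6), treating $\tau\le\eta$ and $\tau>\eta$ separately, $\langle\widehat e,\dot\delta w\rangle\lesssim\sqrt k\,\eta^2+\sqrt{k\eta}\,\tau=o(\tau)$.
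- Since $\dot G_*\in\mathcal S_k$, we have $\langle\widehat e,\dot G_*\rangle=0$.
- By (A.4), in which the leading terms cancel, $\langle\delta,\dot G_*(w-\bar w(\theta))\rangle=o\{(\eta+\tau)/(\sqrt k\log n)\}=o(\tau)$.

Using these facts, and then (B.4), (A.7) and (A.4), we obtain

$$\begin{aligned}
a\langle\widehat e,\dot hw\rangle&=\langle e+g-G_*,\ a\dot G_*(w-\bar w(\theta))\rangle+o(\tau)\\
&=\langle e,\dot g(w-\bar w_0)\rangle-\langle\dot g^2,(w-\bar w_0)w^\top\rangle b+o(\tau)\\
&=n^{-1/4}M_n-\|\dot g\|^2\Sigma_nb+o(\tau).
\end{aligned}\tag{B.7}$$

*Step 4: the estimator.* The minimiser may lie on the boundary of $\Theta$, so its gradient need not vanish. Let $\nabla$ be the gradient in $\theta$ of $\frac12\sum\{y_t-h(\theta^\top x_t)\}^2$ at $\theta=\widehat\theta_n$. By convexity, $\nabla^\top(\theta'-\theta)\ge0$ for all $\theta'\in\Theta$.

Let $\theta'$ range over a ball of fixed radius $\nu$ about $\theta_0=(\theta-Q_2\widehat\alpha_{2n})/a$. This gives

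$$\nu\|Q_2^\top\nabla\|\le(a^{-1}-1)\,\theta^\top\nabla-a^{-1}\widehat\alpha_{2n}^\top Q_2^\top\nabla.$$

As $\widehat\alpha_{2n}=o(1)$, we obtain $Q_2^\top\nabla\lesssim|\theta^\top\nabla|$. Now $Q_2^\top\nabla=-n\langle\widehat e,\dot hw\rangle$, while $\theta^\top\nabla=-\sqrt n\langle\widehat e,s\dot h\rangle\lesssim k\sqrt n$ by (B.6). The left side of (B.7) is therefore $O_P(k/\sqrt n)=o(\tau)$.

Since $\Sigma>0$, (B.7) first yields $b\lesssim n^{-1/4}$, and then

$$n^{1/4}b=(\|\dot g\|^2\Sigma_n)^{-1}M_n+o(1).$$

Because $b=\sqrt n\,\widehat\alpha_{2n}/\widehat\alpha_{1n}$, (B.1) proves (3.4). Expanding

$$\widehat\theta_{n,\mathrm{emp}}=(\theta_0+Q_2b/\sqrt n)(1+\|b\|^2/n)^{-1/2}$$

proves (3.5).

*Step 5: the score and Hessian at $\theta_0$.* Now let $\theta=\theta_0$, so that $a=1$ and $b=0$. The derivation of (B.5) used only the normal equations and $c=o(1)$. It gives $\|\delta\|+\|g-h\|_n\lesssim\eta$. Thus all of Step 3 applies, and the bound in (B.6) is $\eta\|\varphi\|$.

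We have $D_n^{-1}S_n(\alpha_0)=-n^{1/4}\langle\widehat e,\dot hq\rangle$. Since $s\dot g_*\in\mathcal S_k$,

$$\langle\widehat e,u\dot h\rangle=\langle\widehat e,u\dot\delta\rangle\lesssim k\eta^2=o(n^{-1/4}).$$

The first coordinate of the normalised score is therefore $o(1)$. The remaining coordinates equal $-M_n+o(1)$, by (B.7).

The profile Hessian is the Schur complement of the joint Hessian in $(\alpha,h)$. For fixed $v=(v_1,v_2^\top)^\top$, this says that $v^\top D_n^{-1}J_n(\alpha_0)D_n^{-1}v$ equals

$$\min_{\varphi\in\mathcal S_k}\Big\{\|\dot h\,v^\top q+\varphi\|_n^2-2\langle\widehat e,\dot\varphi\,v^\top q\rangle-\langle\widehat e,\ddot h\,(v^\top q)^2\rangle\Big\}.$$

By (B.6), the last two terms are $\lesssim k\eta\|\varphi\|+\eta(1+k^2\eta)=o(1+\|\varphi\|)$. Also, $\|\dot\delta\,v^\top q\|_n\lesssim k\eta=o(1)$. Decompose

$$\dot g_*v^\top q=Y+\varphi_0,\qquad Y=\dot g_*\,v_2^\top(w-\bar w_0),\qquad \varphi_0=(v_1s+v_2^\top\bar w_0)\dot g_*\in\mathcal S_k.$$

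Here $\|\varphi_0\|\lesssim1$, and (A.4) gives $\langle Y,\varphi\rangle=o(\|\varphi\|)$ on $\mathcal S_k$. The expression in braces is thus

$$\|Y\|_n^2+\|\varphi+\varphi_0\|_n^2+o(1+\|\varphi+\varphi_0\|).$$

By (A.5) and (A.4), its minimum is $\|Y\|_n^2+o(1)=\|\dot g\|^2v_2^\top\Sigma_nv_2+o(1)$. Polarisation and (B.1) give (3.3). ∎

### Proof of Corollary 3.1

Put $\iota_j=\int s^j\dot g(s)^2ds$. The first diagonal entry of $R$ is $\iota_2L(1)>0$, so (3.3) contradicts both limits in (3.1).

Let $\rho_{22}$ be the lower right block of $R^{-1}$. The Schur complement of the first diagonal entry of $R$ is

$$\rho_{22}^{-1}=R_*+(\iota_0-\iota_1^2/\iota_2)\,L(1)\,\bar V_2\bar V_2^\top.\tag{B.8}$$

The functions $\dot g$ and $s\dot g$ are not proportional, so $\iota_0\iota_2>\iota_1^2$. In particular, $R>0$ a.s. Since $\bar V_2\neq0$, the matrix $R_*^{-1}-\rho_{22}$ is a.s. nonzero and positive semidefinite.

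If (3.2) held, the limit in (3.4) would have the law of $\sigma_e\rho_{22}^{1/2}W$. Taking the expectation of $\exp\{-\|\cdot\|^2/(2\sigma_e^2)\}$ under both laws would give

$$E\det(I+R_*^{-1})^{-1/2}=E\det(I+\rho_{22})^{-1/2}.$$

This is impossible, because the left integrand is a.s. strictly smaller.

Finally, suppose that roots of $S_n$ satisfy (3.2). At these roots $b\lesssim n^{-1/4}$, so (B.5) gives $\|g-h\|_n\lesssim\eta$ and Step 3 applies. The left side of (B.7) vanishes. The roots therefore satisfy (3.4), which gives the same contradiction. ∎

### Proof of Theorem 3.2

At a global minimiser $\theta$, (A.6) gives

$$\|g[\theta]-g\|_n^2\le2\langle e,g[\theta]-g\rangle\lesssim\eta.$$

Step 2 applies with $g[\theta]$ in place of $h[\theta]$, so $c=o(1)$. Comparing $\|g[\theta]\|_n$ and $\|g\|_n$ through (A.4) gives $\Lambda^1(\theta)=\Lambda^1(\theta_0)+o(1)$. Lemma A.2(3)–(4) then gives $a=1+o(1)$. Thus the minimiser is interior with probability tending to one.

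The normalised score at $\theta_0$ is $-n^{1/4}\langle e,\dot gq\rangle$. At a point $\theta'$ of the segment from $\theta_0$ to $\theta$, the normalised Hessian is

$$\langle\dot g[\theta']^2,qq^\top\rangle-\langle e+g-g[\theta'],\ \ddot g[\theta']qq^\top\rangle.$$

Continuity and the decay in Lemma A.1(2) give, uniformly on this segment,

$$(1+u^2)\,|g^{(j)}[\theta']-g^{(j)}(u)|\le o(1)\,\omega(u),\qquad j\le2.$$

By (A.7), the normalised Hessian is therefore uniformly $\langle\dot g^2,qq^\top\rangle+o(1)$. Lemma A.4 with $F=\dot gq$ gives (3.1) jointly. Integrating the Hessian along the segment and using $R>0$ gives (3.2). ∎

### Proof of Theorem 3.3

Let $\Delta=\widehat\beta_n-\beta_0$, and let $h$ be the fitted link. The normal equation for $\beta$ is

$$\Big(n^{-2}\sum x_tx_t^\top\Big)n\Delta=n^{-1}\sum x_te_t+\langle x/\sqrt n,\ g-h\rangle.\tag{B.9}$$

By Kurtz and Protter (1991, Theorem 2.2), joint weak convergence of adapted integrands and $L^2$-bounded martingale integrators implies joint convergence of the stochastic integrals. Hence

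$$\Big(n^{-2}\sum x_tx_t^\top,\ n^{-1}\sum x_te_t\Big)\to_D\Big(\int_0^1VV^\top dr,\ \int_0^1V\,dU\Big),\tag{B.10}$$

and the first limit is a.s. positive definite. Thus $n\Delta\lesssim1+\sqrt k\|h\|$, by (A.5) and (A.7). The normal equation for $h$ now gives

$$\|h\|^2\lesssim\langle g+e-\Delta^\top x,\ h\rangle\lesssim\|h\|+kn^{-1/2}\|h\|^2.$$

It follows that $\|h\|\lesssim1$ and $\max_t|\Delta^\top x_t|\lesssim\sqrt{k/n}$.

The pair $(\widehat\theta_n,h)$ minimises the single-index criterion with errors $e_t-\Delta^\top x_t$. By (A.5), this change of errors alters the first quantity in (A.6) by $O_P(k/\sqrt n)\|h\|=o(\eta)\|h\|$. It alters the quantities in (A.7) by $o(n^{-1/4})$, and hence $M_n$ by $o(1)$. Steps 1–4 use the errors only through these bounds and $M_n$, so (3.4) and (3.5) hold.

Finally, (B.4), (B.5) and (A.5) give

$$\langle1,|g-h|\rangle\lesssim\tau+\sqrt k(\eta+\tau)=o(1).$$

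The last term of (B.9) is therefore negligible, and (B.10) completes the proof. ∎
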